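# A Polynomial Time Approximation Scheme for Chunked Reward Ads with an Arbitrary Random Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the chunked reward problem of Grabchak, Bhamidipati, Bhatt and Garg, an ad pays only if it collects a set number of clicks before a random supply of visitors runs out. Their best worst case factor is $1+1/q$, where $q$ is the smallest probability with which an ad shown to every visitor meets its goal. For a fixed horizon, later work on Markovian bandits gives the factor $27/4$. We replace both by $1+\eta$, for any fixed $\eta>0$. The benchmark is the best fully adaptive policy, which may pause and resume ads at will. No extra visitors are needed, and nothing is assumed about $q$, the rewards or the shape of the horizon distribution. The running time is polynomial when that distribution is given as a table. We also show that the policies in the original theorem admit no constant factor, and that a fully polynomial scheme would imply P = NP.

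**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Sequencing and scheduling

**General Terms:** Algorithms, Theory

**Keywords:** Chunked Rewards, Stochastic Knapsack, Random Horizon, Preemption, Approximation Scheme

## 1. INTRODUCTION

How much revenue must a publisher give up in order to schedule all-or-nothing ad contracts efficiently? Grabchak et al. [10] modeled such contracts on Groupon deals. Each of $T$ visitors is shown one of $k$ ads. Ad $i$ is clicked with probability $p_i$, and it pays $r_i$ once it has $n_i$ clicks. Only the distribution of $T$ is known.

Let $W_i$ be the number of displays that ad $i$ needs, and let $q=\min_i P(W_i\le T)$. Theorem 2 of [10] bounds the ratio between the optimal revenue and the revenue of four modified greedy policies. The best of the four bounds is $1+1/q$. It is never below 2, and one ambitious contract can make it as large as we like.

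Our contributions are the following.

1. For every fixed $\eta>0$, we compute in polynomial time a policy within a factor $1+\eta$ of the fully adaptive optimum, for an arbitrary tabulated horizon distribution (Theorem 3).
2. We show that new policies are needed. Policies that stay with an ad until it pays, including those in Theorem 2 of [10], can lose a factor $k/2$ (Proposition 2).
3. We note that the running time cannot also be polynomial in $1/\eta$, unless P = NP (Proposition 11).

Section 2 fixes the model and Section 3 reviews earlier results. Section 4 defines our policies and states the guarantee, which is proved in Section 5. Section 6 treats the running time, and Section 7 lists open questions.

## 2. FORMAL SETUP

Following [10], we call ads arms and displays pulls. Arm $i$ has a success probability $p_i\in(0,1]$, an integer goal $n_i\ge1$ and a reward $r_i\ge0$. It *finishes* at its $n_i$th success. This takes $W_i$ of its own pulls, and we put $\mu_i=\mathrm EW_i=n_i/p_i$. All outcomes and $T$ are independent.

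The input is rational and lists $P(T=t)$ for $t=0,\dots,T_0$. Polynomial time therefore allows a polynomial dependence on $T_0$, as in [10, 15]. Unbounded horizons are covered by Remark 10.

Put $G(t)=P(T\ge t)$. We may let a policy run on past $T$ and count only the rewards earned by time $T$. If arm $i$ finishes at step $C_i$ under $\pi$, with $G(\infty)=0$, then

$$\mathrm ER(\pi)=\sum_i r_i\,\mathrm EG(C_i),\qquad \mathrm{OPT}=\sup_{\pi\in\Pi}\mathrm ER(\pi).$$

Here $\Pi$ contains all randomized adaptive policies. They may pull finished arms, for no reward. We add an arm with reward 0 and goal $T_0+1$, which can absorb all such pulls. Backward induction then gives a deterministic optimal policy $\pi^*$ that makes $T_0$ pulls, all on unfinished arms.

Each success of arm $i$ is said to make *progress* $1/p_i$. Thus arm $i$ finishes at progress $\mu_i$, and every pull makes expected progress 1, given the past.

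A *$p$-walk* is the sequence of partial sums, starting at 0, of independent Bernoulli($p$) variables. We write $\mathrm E[X;A]$ for $\mathrm E[X1_A]$.

## 3. RELATED WORK AND BACKGROUND

For fixed $T$, the problem is a finite horizon Markovian bandit with preemption. Gupta et al. [11] obtained $1/48$ of the optimum for such bandits, and Ma [15] improved this to $4/27$. This is the best earlier guarantee we know against all of $\Pi$ that holds for arbitrary $p_i$ and does not involve $q$. An unbounded benefit of preemption was shown in [11] for general Markov chains. Proposition 2 shows that it already occurs for chunked rewards.

In the stochastic knapsack problem of Dean et al. [7], the capacity is fixed and an item is never resumed. A fraction $1/2-\varepsilon$ is attainable there [3], also with cancellation [13, 15]. The fraction rises to $1-\varepsilon$ if the capacity is enlarged [4, 13]. See [8] for a general framework and [2] for a recent account. These results cover neither resumption nor an arbitrary random capacity.

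When all $p_i=1$, our problem is the incremental knapsack problem. It is strongly NP-hard [5], and Aouad and Segev [1] gave an approximation scheme that also handles capacities written in binary.

Our proof borrows several ideas:

- Small items are treated greedily by density, as in [7].
- Room is made by discarding arms at random, as in the rounding arguments of [11, 15].
- A gap between scales is chosen by the shifting argument of [12].
- The grid in Section 4.1 uses the counting device of Chekuri and Khanna [6].
- Running two walks independently until they meet is Ornstein's coupling (see [14]).
- Lemma 6 uses a classical ballot argument (see [16]).

## 4. NEAR-OPTIMAL POLICIES FOR CHUNKED REWARDS

The exact dynamic program remembers the success count of every arm. Our policies remember much less.

### 4.1 Ledger Policies

Fix $\varepsilon>0$ and positive integers $N$ and $H$. Arm $i$ is in *class* $j\ge0$ if $2^{j-1}<\mu_i\le2^j$. Let $L=\lfloor\log_2T_0\rfloor+1$. In each class $j<L$, the $H$ arms of largest reward are *elite* (all of them, if there are fewer). Every other arm is *common*.

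For $j<L$, let $\bar r_j$ be the largest reward of a common arm in class $j$. *Stream $j$* takes these common arms in decreasing order of $r_i/\mu_i$. It completes arm $i$, and moves on, when its own pulls have produced $n_i$ successes on that arm. It stays on the last arm forever. If there are no common arms, the stream idles and $\bar r_j=0$.

Let $h_j(m)$ be the expected reward of the arms that stream $j$ completes in $m$ pulls, and put

$$g_j(m)=\big(h_j(m)-2N\bar r_j\big)^+.$$

The *grid* consists of the vectors $\kappa v$, where $\kappa\in\{1,2,\dots,2^{L-1}\}$ is a power of two and $v\in\mathbb Z_{\ge0}^L$ has coordinate sum at most $2L/\varepsilon$.

A *ledger* holds:

- a clock, at most $T_0$;
- a *record* of at most $2N$ arms, each with a success count;
- the set of *cashed* elite arms;
- a threshold $J\in\{0,\dots,L\}$ and a set of at most $2N$ cashed common arms of class at least $J$;
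- a grid vector $a$, giving the number of pulls made in each stream.

Initially all sets are empty and all numbers are zero. A *strategy* may stop, or make any of the following moves that respects these limits.

- **Pull** arm $i$, first entering it in the record with count 0 if it is absent. The clock and the count are updated.
- **Erase** an arm from the record.
- **Cash** an arm $i$ whose recorded count is at least $n_i$. It must be elite or of class at least $J$, and must not be in a cashed set. It joins the appropriate set and earns *credit* $r_i$.
- **Raise** $J$, and remove the common arms of class below $J$ from their cashed set.
- **Advance** $a$ to another grid vector $a'\ge a$, making $a'_j-a_j$ further pulls in each stream $j$. The clock is updated, but the strategy does not see the outcomes. The credit is $\sum_j(g_j(a'_j)-g_j(a_j))$.

The *value* of a strategy is the expected credit from moves that end by time $T$. The pulls it makes define a policy in $\Pi$, which we call its *ledger policy*.

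**LEMMA 1.** *The expected reward of a ledger policy is at least the value of its strategy.*

PROOF. A cashed arm has finished, and no arm is cashed twice. At most $2N$ common arms of class $j$ are ever cashed, since they remain in the cashed set until $J>j$.

Consider the moves that end by time $t$, and let $X_j$ be the reward of the arms that stream $j$ completes in them. The true reward by time $t$ is at least the cashed reward plus $\sum_j(X_j-2N\bar r_j)^+$. The moves are independent of the stream outcomes. Given the moves, Jensen's inequality therefore bounds the mean of the $j$th term below by $g_j(a_j)$. Now average over $T$. □

### 4.2 Committed Policies May Be Far From Optimal

Call a policy *committed* if it never leaves an unfinished arm that it has pulled. The policies $\gamma_0,\dots,\gamma_9$ of [10] are all committed.

**PROPOSITION 2.** *For every $k$ there is an instance with $k$ arms and fixed horizon $T=16^k$ in which $\mathrm{OPT}\ge0.65k$, while every committed policy earns at most $1.1$.*

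PROOF. Give every arm the probability $p=1/(10kT)$, and set

$$n_i=4\cdot16^{k-i},\qquad r_i=\Big[\tbinom T{n_i}p^{n_i}\Big]^{-1}.$$

A union bound gives $r_iP(W_i\le T)\le1$. A committed policy reaches a second arm only if its first arm has a success within $T$ pulls. So it earns at most $1+kTp=1.1$.

Now let $t_0=0$ and $t_i=16^i$. Pull arm $i$ during $(t_{i-1},t_i]$, except that after the first success we stay with the current arm forever. The outcomes are independent Bernoulli($p$) variables. Arm $i$ finishes if the successful steps form an $n_i$-set with minimum in $(t_{i-1},t_i]$. The fraction of $n_i$-subsets of $\{1,\dots,T\}$ with this property is at least

$$1-n_it_{i-1}/T-(1-t_i/T)^{n_i}\ge\tfrac34-e^{-4}.$$

So each arm contributes at least $(1-p)^T(\frac34-e^{-4})\ge0.65$. □

### 4.3 A Worst Case Bound for Ledger Policies

**THEOREM 3.** *Let $\varepsilon\le1/64$ be a power of $1/2$. There are $1/\varepsilon$ pairs $(N,H)$, depending only on $\varepsilon$, such that on every instance one of them admits a strategy of value at least $(1-40\varepsilon)\mathrm{OPT}$.*

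*Consequently, for every fixed $\eta>0$, a deterministic polynomial time algorithm computes a deterministic policy $\pi_\eta$ with*

$$\sup_{\pi\in\Pi}\mathrm ER(\pi)\le(1+\eta)\,\mathrm ER(\pi_\eta).$$

The proof builds a strategy that imitates $\pi^*$. It skips a random $\varepsilon$ fraction of the work. It forgets arms that have received few pulls, and rebuilds their counts if they become important. Arms that are small compared with the current scale of the run are mostly left to the streams.

The difficulty is that a forgotten arm may have been too lucky to rebuild. Such luck is rare, but it can carry most of the revenue, as in Proposition 2. We must therefore bound the revenue it carries, and not only its probability.

## 5. PROOF OF THE PERFORMANCE BOUND

Throughout this section,

$$\delta=\varepsilon/32,\qquad K=4/\varepsilon^2,\qquad x_0=2/(\varepsilon\delta^2).$$

Constants hidden in $O(\cdot)$ depend only on $\varepsilon$.

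### 5.1 Estimates for a Single Arm

A *trial* of arm $i$ pulls it, counting successes from zero, up to a stopping time $\tau$ with $1\le\tau\le W_i$. For an integer $u\ge1$, define

$$b(u)=\sup\frac{r_i\,\mathrm E[G(u+\tau);\,\tau=W_i]}{\mathrm E\tau}.$$

The supremum is over all trials of arms with $\mu_i\ge u$, and is 0 if there are none.

**LEMMA 4.** *We have $\sum_{u\in\{1,2,4,\dots\}}u\,b(u)\le16\,\mathrm{OPT}$.*

PROOF. For each integer $u\le T_0$ that has an eligible trial, choose one, say $(i_u,\tau_u)$. Consider the policy that goes through these $u$ in increasing order and, in round $u$, runs the trial with probability $1/(4\mathrm E\tau_u)$.

The expected number of pulls before round $u$ is at most $u/4$, and so is the expected progress. By Markov's inequality and $\mu_{i_u}\ge u$, with probability at least $1/2$ at most $u$ pulls have been made and $i_u$ is unfinished. In that case a trial that reaches its goal collects $r_{i_u}$ in this round, by time $u+\tau_u$.

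Round $u$ thus earns at least $1/8$ of the ratio for its trial. Since $b(u)=0$ for $u>T_0$, we get $\sum_{u\ge1}b(u)\le8\,\mathrm{OPT}$. The claim follows because $b$ is nonincreasing. □

The next lemma says that a walk with a head start is soon overtaken by an independent copy, even conditionally on its own path.

**LEMMA 5.** *Let $S,S'$ be independent $p$-walks with $0<p<1$, and let $d\ge1$. There is a stopping time $\tau$ of $S$ such that $\mathrm E\tau=O(d^2/(p(1-p)))$ and, almost surely,*

$$P\big(S'(m)<S(m)+d\text{ for all }m\le\tau\ \big|\ S\big)\le\varepsilon.$$

PROOF. Let $v=p(1-p)$ and $m_0=\lceil c_1d^2/v\rceil$, where $c_1\ge1$ is an absolute constant. Cut time into blocks of lengths $4^sm_0$, $s=1,2,\dots$. Put $\sigma_s=2^s\sqrt{vm_0}$. Let $\xi_s,\xi'_s$ be the centered increments of $S,S'$ in block $s$, divided by $\sigma_s$. By the Berry–Esseen theorem, we can choose $c_1$ so that $P(\xi'_s\ge42)\ge c_0$ for an absolute constant $c_0>0$.

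The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathrm Ee^{\pm\xi_s}\le e$. Hence

$$P\Big(\sum_{s\le l}|\xi_s|>4l\Big)\le(2e^{-3})^l\le10^{-l},\tag{1}$$

and likewise for $\xi'$. Choose $l_0$ with $10^{-l_0}+(1-c_0)^{l_0/2}\le\varepsilon$. Let $\nu$ be the least $l\ge l_0$ with $\sum_{s\le l}|\xi_s|\le4l$, and let $\tau$ be the end of block $\nu$. By Eq. (1), $\mathrm E4^\nu=O(1)$, so $\mathrm E\tau=O(m_0)$.

Condition on $S$. Let $z_s$ be the value of $(S+d-S')/\sigma_s$ at the end of block $s$, with $z_0=d/\sigma_0\le1$. Then $z_s=w_s-\xi'_s$, where $w_s=z_{s-1}/2+\xi_s$ is known before $\xi'_s$ is revealed.

Except with probability $10^{-\nu}$, we have $\sum_{s\le\nu}|\xi'_s|\le4\nu$. In that case $\sum_{s=1}^\nu|z_s|\le1+16\nu$ and $\sum_{s=1}^\nu|w_s|\le21\nu$. So at least $\nu/2$ indices have $w_s\le42$. At every index with $w_s\le42$, the conditional probability of $z_s\le0$ is at least $c_0$. The probability that $z_1,\dots,z_\nu$ are all positive is therefore at most $10^{-\nu}+(1-c_0)^{\nu/2}\le\varepsilon$. □

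Now fix an arm and omit its index. Its *string* is its outcome sequence from the first success on. Let $S(m)$ count the successes in the first $m$ entries, so that $S(1)=1$. Let $V=\min\{m:S(m)=n\}$.

Let $u\ge2x_0$ be a power of two with $\mu\ge8u$, and let $S'$ be an independent $p$-walk. The string is *$u$-awkward* if at least one of the following holds:

- (A1) $P\big(S'(m+2\delta u)<S(m)\text{ for all }u\le m\le V\ \big|\ S\big)>\varepsilon$;
- (A2) $V\le\mu/8$.

**LEMMA 6.** *There is a constant $c$, depending only on $\varepsilon$, such that with $\psi(x)=c(1+x)^2e^{-\delta^2x/12}$,*

$$r\,\mathrm E[G(3u+V);\ \text{the string is }u\text{-awkward}]\le\psi(pu)\,b(u)/p.$$

PROOF. Put $x=pu$. Let $\ell=1$ if $x<x_0$, and $\ell=\lceil(1+\delta)x\rceil$ otherwise. Since $n\ge8x$, we have $\ell\le n$. Chebyshev's inequality gives

$$P\big(S'(u+2\delta u)\ge\ell\big)\ge1-\varepsilon\qquad\text{if }x\ge x_0.\tag{2}$$

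Let $\sigma=\min\{m:S(m)=\ell\}$ and $F=\{\sigma\le u\}$. When $x\ge x_0$, the event $F$ needs at least $(1+\delta/2)x$ successes in $u-1$ pulls. By the Chernoff bound, for all $x$,

$$P(F)\le e^{-\delta^2(x-x_0)/12}.\tag{3}$$

The process $B(m)=S(\sigma+m)-\ell$ is a $p$-walk independent of $\sigma$. It reaches $n-\ell$ at time $U=V-\sigma$. We claim that every stopping time $\tau$ of $B$ satisfies

$$r\,\mathrm E[G(3u+U);\,U\le\tau]\le b(u)\big(4(1+x)/p+\mathrm E\tau\big).\tag{4}$$

Consider the trial that spends at most $2u$ pulls trying to obtain $\ell$ successes and, if it gets them, continues for $\min(\tau,U)$ more pulls. Let $\alpha$ be the probability that it gets them. The definition of $b(u)$ bounds $\alpha$ times the left side of Eq. (4) by $b(u)(2u+\alpha\mathrm E\tau)$. If $x<x_0$, then $\alpha\ge1-e^{-2x}\ge2x/(1+2x)$. Otherwise $\alpha\ge1/2$ by Eq. (2). This proves Eq. (4).

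*Strings satisfying (A1).* If $F$ fails, then $x\ge x_0$, $S(u)<\ell$ and $V>u$, so Eq. (2) rules out (A1). Thus (A1) implies $F$. If $F$ is possible at all, then $1-p\ge\delta/2$: either $p<x_0/u\le1/2$, or $(1+\delta)pu\le\ell\le u$.

Let $\tau_1$ be $u$ plus the stopping time of Lemma 5, applied to the increments of $B$ after time $u$ with $d=\ell+B(u)$. Then $\mathrm E\tau_1=O((1+x)^2/p)$. If $U>\tau_1$, the interval $[\sigma+u,\sigma+\tau_1]$ lies in $[u,V]$. Applying Lemma 5 to the increments of $S'$ after time $\sigma+u+2\delta u$ then rules out (A1). Hence (A1) implies $F\cap\{U\le\tau_1\}$, and

$$\mathrm E[G(3u+V);\,\text{(A1)}]\le P(F)\,\mathrm E[G(3u+U);\,U\le\tau_1].\tag{5}$$

*Strings satisfying (A2).* Let $\Delta_1,\dots,\Delta_{n-1}$ be the times between consecutive successes. Let $F'$ be the event that $(\Delta_1+\dots+\Delta_s)/s\le1/(2p)$ for all $s\le n-1$. It is certain if $n=1$.

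For $n\ge2$, condition on a value $V\le\mu/8$. The $\Delta_s$ are then exchangeable, with mean $(V-1)/(n-1)\le1/(4p)$. Their running averages form a reverse martingale, so the maximal inequality gives $P(F'\mid V)\ge1/2$.

On $F'$ we have $\sigma\le1+(\ell-1)/(2p)\le u$. For $m<V$ we also have $m+1\le1+S(m)/(2p)$, that is, $S(m)\ge2pm$. So $F'$ implies $F\cap\{U\le\tau_2\}$, where

$$\tau_2=\min\{m\ge1:\ell+B(m)<2pm\}.$$

Since $\ell+B(m)\ge2p(m-1)$ for $m\le\tau_2$, Wald's identity applied to truncations of $\tau_2$ gives $\mathrm E\tau_2\le\ell/p+2$. We obtain

$$\mathrm E[G(3u+V);\,\text{(A2)}]\le2P(F)\,\mathrm E[G(3u+U);\,U\le\tau_2].\tag{6}$$

Add Eqs. (5) and (6), and apply Eqs. (3) and (4). □

### 5.2 Scales and Parameters

Consider a run of $\pi^*$, called the *virtual run*. For the rest of the proof, steps and finishing refer to this run.

A pull is *fresh* if its arm has had no success yet. We partition the pulls into *spells*. Each failed fresh pull is a spell by itself. All pulls of an arm from its first success on, consecutive or not, form its *main spell*. Thus the fresh pulls are exactly the first pulls of spells.

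Let $m_e(t)$ be the length of spell $e$ after step $t$, and put

$$Z_t(\theta)=\sum_e\min(m_e(t),\theta).$$

The *scale* $\theta_t$ is the largest power of two $\theta\ge1$ with $Z_{t-1}(\theta)\ge K\theta$, or $1/2$ if there is none. It is nondecreasing, at most $t$, and known before step $t$. It has two further properties.

- **(S1)** For each possible scale $\theta$, at most $2K\theta$ pulls are made at scales at most $\theta$ and lie among the first $2\theta$ pulls of their spells. Indeed, $\theta_t\le\theta$ implies $Z_{t-1}(2\theta)<2K\theta$, and so $Z_t(2\theta)\le2K\theta$.
- **(S2)** If $\theta_t\ge1$, at least $(K-1)\theta_t$ pulls before step $t$ lie outside any given spell.

Let $\psi^*$ be a positive integer bounding $\psi$ on $[0,\infty)$. Given a power of two $\Gamma\ge1$, put $D=32K\Gamma$. Choose an integer $\Lambda\ge2x_0$ such that $\psi(x)\le\varepsilon/D$ for $x>\Lambda$. Set

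$$N_0=D/\delta,\qquad N=N_0+2D^2\Lambda\psi^*/\varepsilon,\qquad H=6N/\varepsilon,$$

and let $\Gamma'>\Gamma$ be the least power of two that is at least $2H/\varepsilon$.

An arm of class $j$ is *early* at step $t$ if $\theta_t<\Gamma2^j$. It is *late* if $\theta_t\ge\Gamma'2^j$. Classes $j\ge L$ are always early.

Starting from $\Gamma=1$, repeatedly replace $\Gamma$ by $\Gamma'$, to get $1/\varepsilon$ parameter sets. These supply the pairs $(N,H)$ of Theorem 3. Their intervals $[\Gamma,\Gamma')$ are disjoint, and $\theta_t$ does not depend on $\Gamma$. We may therefore fix one set for which

$$\sum_ir_i\,\mathrm E[G(C_i);\ i\text{ is neither early nor late at step }C_i]\le\varepsilon\,\mathrm{OPT}.\tag{7}$$

The *level* of step $t$ is $u_t=\theta_t/(16\Gamma)$, so that $2K\theta_t=Du_t$. Early arms have $\mu_i>8u_t$. By (S1), at most $Du$ fresh pulls are made at levels at most $u$. Also by (S1), at most $N_0$ spells have length at least $\delta u_t$ after step $t$.

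### 5.3 Which Arms to Remember

An early arm that has had a success is *listed*, *dormant* or *active*. These statuses depend only on the virtual run. At step $t$ they change as follows, in order.

1. Arms that are no longer early lose their status. An unfinished arm whose main spell is shorter than $\delta u_t$ becomes dormant if it is active, or if it is listed and $p_iu_t>\Lambda$.
2. If $\pi^*$ is about to pull a dormant arm whose main spell has length $u_t$, the arm is *woken* and becomes active.
3. If the pull is the first success of an early arm, the arm becomes listed, provided fewer than $N$ arms are listed. Otherwise the list is *full*, and the arm is *rejected* and becomes dormant.

A rejection at level $u$ requires $Du\ge N\ge D\Lambda$. Hence, if an arm is dormant or active at level $u$, then $u\ge\Lambda$, and either the arm was rejected or $p_iu>\Lambda$. By rule 2, the main spell of a dormant arm has length at most the current level.

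Call arm $i$ *lost* if it finishes and, at the end of some step $t\le C_i$, it is dormant or active and its string is $u_t$-awkward.

**LEMMA 7.** *We have $\sum_ir_i\,\mathrm E[G(C_i);\ i\text{ is lost}]\le32\varepsilon\,\mathrm{OPT}$.*

PROOF. Suppose the list is full at a step of level $u$. Then at least $N-N_0$ listed arms have main spells shorter than $\delta u$. Each of them is finished or has $p_iu\le\Lambda$, so each has progress at least $u/\Lambda$. All of this progress comes from the pulls counted in (S1). There are at most $Du$ such pulls, and each is identified before its outcome is seen, so their expected progress is at most $Du$.

By Markov's inequality, the list is full at some step of level $u$ with probability at most $D\Lambda/(N-N_0)$. Summing over levels, the expected number of fresh pulls made with a full list at levels at most $u$ is at most

$$2Du\cdot\frac{D\Lambda}{N-N_0}=\frac{\varepsilon u}{\psi^*}.\tag{8}$$

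Fix a level $u\ge\Lambda$ and an arm with $\mu_i\ge8u$. Let $A_{i,u}$ be the event that its first success occurs at a level at most $u$, and that either the list is then full or $p_iu>\Lambda$. If $i$ is lost through a step of level $u$, then $A_{i,u}$ holds, and $C_i\ge3u+V_i$ by (S2).

The string of $i$ is independent of $A_{i,u}$. By Lemma 6, level $u$ therefore contributes at most

$$b(u)\sum_i\psi(p_iu)\,P(A_{i,u})/p_i.$$

Here $P(A_{i,u})/p_i$ is the expected number of fresh pulls of $i$ whose success would cause $A_{i,u}$. Arms with $p_iu>\Lambda$ contribute at most $(\varepsilon/D)Du=\varepsilon u$ to the sum. The other arms contribute at most $\varepsilon u$, by Eq. (8). Lemma 4 completes the proof. □

### 5.4 Following the Optimal Policy

We now define a randomized ledger strategy, the *follower*, which runs $\pi^*$ internally. It supplies each virtual outcome in one of two ways. It may *share*, by pulling the arm and reporting the result. Or it may *toss* a private coin with the same success probability.

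Before the first pull of each spell, the follower *drops* that spell with probability $\varepsilon$, independently. Otherwise the spell is *kept*.

Let $M_j(t)$ count the virtual pulls up to step $t$ made on common arms of class $j$ when they were not early. Put $M=\sum_jM_j(t)$, and let $\kappa$ be the largest power of two not exceeding $\max(1,\varepsilon M/L)$. Define $a_j(t)$ by rounding $\lfloor(1-2\varepsilon)M_j(t)\rfloor$ up to a multiple of $\kappa$. Then

$$a_j(t)\ge(1-2\varepsilon)M_j(t)-1,\qquad\sum_ja_j(t)\le(1-\varepsilon)M.\tag{9}$$

The vector $a(t)$ lies in the grid, since $M/\kappa\le2L/\varepsilon$. It is nondecreasing in $t$, since each value of $\kappa$ divides the later ones.

At step $t$, after rule 1, the follower erases every arm that is finished or is neither listed nor active. It raises $J$ to the lowest early class. Let $i$ be the arm chosen by $\pi^*$. There are three cases.

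**Case 1: $i$ is early and the spell is dropped.** The follower tosses.

**Case 2: $i$ is early and the spell is kept.**

- If $i$ is woken now, the follower first pulls it $(1+2\delta)u_t$ times without reporting.
- If the pull is fresh or $i$ is listed, it shares. If $i$ is dormant, it tosses.
- If $i$ is active, it shares when the recorded count is at least the virtual count. Otherwise it pulls $i$ once without reporting, and tosses.
- If $i$ now finishes and its recorded count is at least $n_i$, the follower cashes it, provided $i$ is listed or $V_i>\mu_i/8$.

**Case 3: $i$ is not early.** The follower tosses, and advances to $a(t)$ if this vector has changed. If $i$ is elite and late and now finishes, the follower pulls it from count 0 up to $n_i$ and cashes it.

These moves respect the limits of the ledger. The record holds at most $N$ listed arms, at most $N_0$ active arms and one further arm. A cashed common arm of class at least $J$ is still early. So it is either still listed or has $V_i>\mu_i/8>u_t$, and there are at most $N+N_0$ such arms. The follower stops when a move would take its clock past $T_0$. In the analysis we let it continue, which does not change its credit up to time $T_0$.

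Every reported outcome is a new Bernoulli($p_i$) variable, however it is produced. We may thus draw three independent families in advance: the virtual outcome sequences, the dropping coins, and a separate walk for the unreported pulls of each waking and each late elite arm. The virtual run has the law of $\pi^*$ and depends only on the first family.

**LEMMA 8.** *Condition on the whole virtual run.*

*(i) An arm that is early when it finishes, and is not lost, is cashed at that step with probability at least $1-2\varepsilon$.*

*(ii) For each $t$, the follower's clock after step $t$ is at most $t$ with probability at least $1-2\varepsilon$.*

PROOF. (i) The main spell is kept with probability $1-\varepsilon$. Suppose it is kept. If the arm is listed when it finishes, the whole spell was shared and the arm is cashed.

Otherwise, since the arm is not lost, $V_i>\mu_i/8>u_{C_i}$. So it is active. Let $u$ be the level of its last waking, and $S'$ the walk for that waking. At spell length $m\ge u$, the recorded count is $S'(m+2\delta u)$ until it first reaches the virtual count. From then on it never falls behind. The string is not $u$-awkward, so the count catches up by length $V_i$ with probability at least $1-\varepsilon$.

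(ii) Put $\theta=\theta_t$. If $\theta=1/2$, all arms are early and none has been woken, so the claim is clear. Otherwise $Z=Z_t(\theta)\ge K\theta$. Write $m_e(t)=m'_e+m''_e$, where $m'_e$ counts the pulls made while the arm was early.

A kept spell with no waking costs at most $m'_e$ pulls in Case 2. Suppose it has wakings at levels $v_1,\dots,v_l$. These are distinct powers of two, because the spell is shorter than $\delta v_s$ when it falls dormant before the $s$th waking. Its cost is at most $\delta v_1$ before the first waking, at most $2\delta v_s+\delta v_{s+1}$ from waking $s$ until waking $s+1$, and at most $2\delta v_l+m'_e$ afterwards. The total is at most

$$m'_e+3\delta\sum_sv_s\le m'_e+6\delta v_l\le m'_e+6\delta\min(m_e(t),\theta).$$

Together with Eq. (9), this bounds the clock by $t-X+6\delta Z+X'$. Here $X'$ is the time spent on late elite arms, and

$$X=\sum_{e\text{ dropped}}\min(m'_e,\theta)+\varepsilon\sum_em''_e.$$

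The variable $X$ has mean at least $\varepsilon Z$ and variance at most $\varepsilon\theta Z$. By Chebyshev's inequality, $P(X<\varepsilon Z/2)\le4/(\varepsilon K)=\varepsilon$.

Late classes have $2^j\le\theta/\Gamma'$. Hence $\mathrm EX'\le2H\theta/\Gamma'\le\varepsilon\theta$, and $P(X'>\theta)\le\varepsilon$. Since $6\delta Z\le\varepsilon Z/4$ and $\theta\le\varepsilon Z/4$, the claim follows. □

### 5.5 The Streams and the Total Value

Let $R_j(t)$ be the total reward of the common arms of class $j$ that finish by step $t$ and are late when they do.

**LEMMA 9.** *We have $\sum_{j<L}\mathrm Eg_j(a_j(T))\ge(1-4\varepsilon)\sum_{j<L}\mathrm ER_j(T)-\varepsilon\,\mathrm{OPT}$.*

PROOF. Fix $t$ and a class $j<L$ that has common arms. Summing over these arms, define

$$f(y)=\max\Big\{\sum_ir_iy_i/\mu_i:\ 0\le y_i\le\mu_i,\ \sum_iy_i\le y\Big\}.$$

This function is concave and nondecreasing, with $f(0)=0$. Its slope is at most $\min(\bar r_j,2\bar r_j/2^j)$. Every arm of the class has $1/p_i\le2^j$.

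Let $Y$ be the progress of stream $j$ after $m\ge1$ pulls. The stream has then completed reward at least $f(Y)-\bar r_j$. Summing the variances of martingale increments gives $\mathrm E(Y-m)^2\le m2^j$. Therefore

$$\mathrm E\big((1-\varepsilon)m-Y\big)^+\le\frac{\mathrm E(Y-m)^2}{4\varepsilon m}\le\frac{2^j}{4\varepsilon}.$$

It follows that $h_j(m)\ge(1-\varepsilon)f(m)-(1+\frac1{2\varepsilon})\bar r_j$, which also holds for $m=0$. Writing $M_j=M_j(t)$, Eq. (9) gives

$$g_j(a_j(t))\ge(1-3\varepsilon)f(M_j)-\big(2N+2+\tfrac1{2\varepsilon}\big)\bar r_j.\tag{10}$$

Split the virtual progress of these arms up to step $t$ as $Y'+Y''$, where $Y'$ was made while they were early. Then $R_j(t)\le f(Y'+Y'')$.

To bound $Y'$, apply (S1) with $2\theta=\Gamma2^j$. The pulls counted there make expected progress at most $K\Gamma2^j$. At most $K$ spells grow longer than $2\theta$ while the class is early, and each arm of the class makes progress at most $2^j$. So $\mathrm EY'\le2K\Gamma2^j$.

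To bound $Y''$, put $\lambda=\varepsilon/2^j$. Since $1+p_i(e^{\lambda/p_i}-1)\le e^{\lambda(1+\varepsilon)}$, the process $\exp(\lambda(Y''-(1+\varepsilon)M_j))$ is a supermartingale in $t$. Hence $\mathrm E(Y''-(1+\varepsilon)M_j)^+\le1/\lambda$. These two bounds give

$$\mathrm ER_j(t)\le(1+\varepsilon)\mathrm Ef(M_j)+(4K\Gamma+2/\varepsilon)\bar r_j.\tag{11}$$

Now $N\ge4K\Gamma+2+3/\varepsilon$ and $g_j\ge0$. Moreover, $R_j(t)=0$ unless $t\ge\Gamma'2^j\ge4H2^j$. Combining Eqs. (10) and (11) and averaging over $T$, we get

$$\mathrm Eg_j(a_j(T))\ge(1-4\varepsilon)\mathrm ER_j(T)-3N\bar r_j\,G(4H2^j).$$

To sum the error terms, consider the policy that completes all elite arms in increasing order of class. It is through class $j$ after at most $2H2^j$ pulls in expectation, and so by time $4H2^j$ with probability at least $1/2$. A class with common arms has $H$ elite arms, each of reward at least $\bar r_j$. Thus $\sum_jH\bar r_jG(4H2^j)\le2\,\mathrm{OPT}$. The errors total at most $(6N/H)\mathrm{OPT}=\varepsilon\,\mathrm{OPT}$. □

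PROOF OF THEOREM 3. Let $Q(t)$ be the reward of the arms that finish by step $t$ and, on finishing, are either early and not lost, or late and elite. By Eq. (7) and Lemma 7,

$$\mathrm EQ(T)+\sum_j\mathrm ER_j(T)\ge(1-33\varepsilon)\mathrm{OPT}.$$

Given the virtual run, Lemma 8 shows that the follower's expected credit by time $t$ is at least

$$(1-4\varepsilon)Q(t)+(1-2\varepsilon)\sum_jg_j(a_j(t)).$$

Average over the run and over $T$, and apply Lemma 9. The follower's value is at least

$$\big((1-6\varepsilon)(1-33\varepsilon)-\varepsilon\big)\mathrm{OPT}\ge(1-40\varepsilon)\mathrm{OPT}.$$

For the second statement, choose $\varepsilon$ with $(1-40\varepsilon)(1+\eta)\ge1$. Compute an optimal strategy for each of the $1/\varepsilon$ pairs, as described in Section 6, and take the one of largest value. By Lemma 1, its ledger policy satisfies the bound. □

**REMARK 10.** *If $T$ is unbounded, replace it by $\min(T,T_0)$ with $T_0=\lceil\sum_i\mu_i/\varepsilon\rceil$, the sum being over the original arms. A policy that wastes no pulls finishes all of them by time $T_0$ with probability at least $1-\varepsilon$. So truncation costs at most an $\varepsilon$ fraction of the optimum. The guarantee thus extends to every horizon allowed in [10], in time polynomial in $\sum_i\mu_i$ and the length of the data.*

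## 6. COMPUTATIONAL COMPLEXITY

The grid has at most $L\,2^{(2/\varepsilon+1)L}$ points. The number of ledgers is therefore at most

$$(T_0+1)\,\big(k(T_0+1)+1\big)^{2N}\,2^{HL}\,(L+1)\,(k+1)^{2N}\,L\,2^{(2/\varepsilon+1)L}.$$

Since $2^L\le2T_0$, this is polynomial in $k$ and $T_0$ for fixed $\varepsilon$. So is the number of moves. The values $h_j(m)$ for $m\le T_0$ are computed from the Markov chain that counts the successes of stream $j$.

Weight each credit by $G$ at the end of its move. The ledgers then form a Markov decision process whose objective is the value. The process is acyclic: Pull and Advance increase the clock, Raise increases $J$, Cash enlarges a cashed set, and Erase shrinks the record.

Backward induction finds a deterministic strategy that is optimal among all randomized, history dependent strategies. In particular it is at least as good as the follower, which is used only in the analysis. A run contains at most $T_0$ pulls, so all numbers that occur are rationals of polynomial length.

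The dependence on the accuracy cannot be made polynomial. This follows from the reduction of Bienstock et al. [5], which we restate in the present model.

**PROPOSITION 11.** *Unless P = NP, no deterministic algorithm computes and executes a policy within a factor $1+\eta$ of optimal in time polynomial in the input length and $1/\eta$.*

PROOF. Take an instance of 3-Partition, with $3m$ integers in $(B/4,B/2)$ summing to $mB$. This problem is strongly NP-hard [9]. For each integer create an arm with $p_i=1$ and with $n_i=r_i$ equal to that integer. Let $T$ be uniform on $\{B,2B,\dots,mB\}$.

The reward by time $t$ is an integer not exceeding $t$. Equality can hold at all $m$ horizons exactly when a partition exists. So $\mathrm{OPT}=B(m+1)/2$ in that case, and otherwise it is smaller by at least $1/m$. Taking $\eta=1/(Bm(m+1))$ distinguishes the two cases. □

## 7. CONCLUSIONS AND FUTURE WORK

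Chunked reward ads can be scheduled within any fixed accuracy of the fully adaptive optimum in polynomial time, for any tabulated horizon distribution. The factor $1+1/q$ of [10] becomes $1+\eta$. Policies that leave unfinished ads are necessary for this, and a fully polynomial scheme is impossible unless P = NP.

The exponent of our running time grows very quickly with $1/\eta$, and we make no claim that the algorithm is practical. It would be interesting to make the exponent independent of $\eta$, or to replace the dependence on $T_0$ by one on $\log T_0$ for succinctly described horizons. Another question is how large a fraction of the optimum a simple index policy can guarantee when $q$ is small.
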